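# Wasserstein Distributionally Robust Logistic Regression in Input-Sparsity Time on Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels may be transported, the objective of Wasserstein distributionally robust logistic regression (DRLR) has one kink per sample. Known linear rates for such objectives deteriorate with an error bound constant or with the dimension $n$. We show that both dependencies disappear if the training set is obtained by keeping each point of an arbitrary data set independently with a fixed probability. Our method divides its bound on the optimality gap of the core DRLR subproblem by eight in every pass. It reaches accuracy $\delta$ in $\tilde O(\mathrm{nnz}(Z)+\mathrm{poly}(n))$ operations, where $Z$ is the data matrix and the dependence on $1/\delta$ is polylogarithmic. The result extends to the full DRLR problem with a generic radius, and to quantile and $\ell_1$ regression. It rests on an isolation theorem, by which sampling noise alone removes degeneracy, with no density, margin or conditioning assumption. We also show that shuffling cannot replace sampling. Two machines that share a fixed training set at random may need $n^{1/2-o(1)}$ rounds of communication, whereas logarithmically many suffice for a sampled one.

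## 1 Introduction

Wasserstein distributionally robust learning problems often have exact convex reformulations [21], but these are non-smooth and costly to solve accurately. Splitting and variance-reduced methods [15, 26] have sublinear rates, and the sizes of coresets and sketches [8, 12] are polynomial in $1/\delta$. Error bounds give linear rates for related problems [1, 11], with constants that can be arbitrarily poor. Interior-point methods avoid such constants, but even for linear programming and $\ell_1$ regression they use $\tilde O(\sqrt n)$ passes [14, 16] or $\tilde O(Nn+\mathrm{poly}(n))$ operations [4, 5] on $N$ samples. Portnoy and Koenker [20] exploit the randomness of the data to accelerate quantile regression, assuming a regular design and an error density.

We study the DRLR problem in the form given in [15, 21]:
$$
\min_{\|\beta\|_*\le\lambda}\ \lambda\epsilon+\frac1{|I|}\sum_{i\in I}\Big(h(z_i^T\beta)+\max\{z_i^T\beta-\lambda\kappa,0\}\Big).\tag{1.1}
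$$
Here $I$ indexes the training set, $z_i\in\mathbb R^n$ is a feature vector multiplied by its label, and $h(u)=\log(1+e^{-u})$. The parameter $\epsilon$ is the Wasserstein radius, $\kappa$ is the price of flipping a label, and $\|\cdot\|_*$ is dual to the transport norm $\|\cdot\|$, which is $\ell_1$, $\ell_2$ or $\ell_\infty$. Li, Huang and So [15] solve (1.1) by searching over $\lambda$. For the problem with $\lambda$ fixed, called the *$\beta$-subproblem*, they obtain a sublinear rate and ask whether a practical first-order method can converge linearly.

In this paper we show that on sampled data the $\beta$-subproblem admits a linear rate with an absolute constant, and that solving it costs little more than reading the input. The only assumption is that points enter the training set by independent coin flips, as in a random train/test split. To our knowledge, this is the first high-accuracy, input-sparsity guarantee for DRLR or $\ell_1$ regression that holds for every population.

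The obstacle to such a result is that many kinks may lie just outside the set of near-optimal points. A subsample then misses the few that matter. Label uncertainty makes the loss V-shaped, so every sample pulls the solution towards its own kink, and the coin flips perturb these forces. We prove that as a result only $\mathrm{poly}(n)$ samples, up to logarithmic factors, matter individually at any accuracy. This resembles smoothed analysis [24], but no noise is added and the data may be discrete.

We complement the algorithm with a lower bound for training sets that are merely split at random between two machines. Earlier multi-round bounds assume an adversarial split [2, 3], and those of [2] also restrict the algorithm.

## 2 Preliminaries

Fix a pool $z_1,\dots,z_N$ with $\|z_i\|\le R$, and fix $\lambda,\kappa>0$.

**Assumption 2.1.** Each $i\in[N]$ belongs to $I$ independently with a fixed probability $p\in(0,1)$.

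The pool is arbitrary. By conditioning on it, we also cover an i.i.d. sample of Poisson size from any distribution. We disregard the trivial case $I=\emptyset$. The matrix $Z$ has rows $z_i^T$, $i\in I$, and $\mathrm{nnz}(Z)$ counts its non-zero entries.

**Definition 2.2.** A convex function $\varphi$ with $\varphi(0)=0$ is *$\alpha$-V-shaped* if its slopes lie in $[-1,-\alpha]$ on $(-\infty,0)$ and in $[\alpha,1]$ on $(0,\infty)$. For any convex $\varphi$ with right derivative $\varphi'$, the Bregman divergence is $B_\varphi(s,r)=\varphi(s)-\varphi(r)-\varphi'(r)(s-r)$.

For DRLR, put
$$
r_i(\beta)=z_i^T\beta-\lambda\kappa,\qquad \varphi(r)=h(\lambda\kappa+r)+\max\{r,0\}-h(\lambda\kappa).
$$
Since $h'(u)=-1/(1+e^u)$, this $\varphi$ is $\alpha$-V-shaped with $\alpha=1/(1+e^{\lambda\kappa})$. An optimal $\lambda$ in (1.1) is at most $0.2785/\epsilon$ [15, Proposition 3.1 and Remark 3.2], so $\alpha$ is bounded below independently of the data.

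Up to a constant and the factor $1/|I|$, the $\beta$-subproblem is
$$
F^*=\min_{\beta\in\mathcal B}F(\beta),\qquad F(\beta)=\sum_{i\in I}\varphi(r_i(\beta)),\qquad \mathcal B=\{\beta:\|\beta\|_*\le\lambda\}.
$$
We write $\mathcal L(\Delta)=\{\beta\in\mathcal B:F(\beta)\le F^*+\Delta\}$ and call the points of $\mathcal L(|I|\delta)$ *$\delta$-optimal*. For an accuracy $\delta$ and a failure probability $\pi$ in $(0,1/2)$, set
$$
L=\log\frac{Nn(2+\lambda R+\lambda\kappa)}{\delta\pi}.
$$
Arithmetic operations, exponentials and logarithms have unit cost. Constants may depend on $p$.

## 3 Isolation by Sampling

Our main structural result says that few of the residuals that are small at a near-optimal point can change appreciably over the near-optimal set.

**Theorem 3.1.** Let $\varphi$ be $\alpha$-V-shaped and $r_i(\beta)=z_i^T\beta-b_i$, where $\lambda\|z_i\|+|b_i|\le U$. Let $W>0$ and $K\ge\max\{10,\,1/\alpha,\,1/(p(1-p))\}$. Under Assumption 2.1, with probability at least $1-1/K$, all $\beta,\beta'\in\mathcal L(KW)$ satisfy
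$$
\#\Big\{i\in[N]:\ |r_i(\beta)|\le W,\ \ |r_i(\beta)-r_i(\beta')|\ge\frac WK\Big\}\le\Big(Kn\log\big(Nn(2+U/W)\big)\Big)^{C},\tag{3.1}
$$
where $C$ is an absolute constant.

The proof is in Appendix A. To each location we attach a diffuse weighting of the nearby kinks, chosen by a log-determinant criterion. Adding a few samples drawn from a suitable weighting traps the whole near-optimal set in a region where these residuals are almost constant. The addition barely changes the law of $I$, and the weighting can almost always be recovered from the result. Hence most training sets are trapped already.

**Remark 3.2.** The counting step follows Ta-Shma's proof [25] of the isolation lemma [18]. We also borrow exponential shifts from [17] and outlier removal from [9].

## 4 A Sampled Level Method and Its Convergence Analysis

The method keeps a centre $\beta^k$ and an ellipsoid $E_k=\{M_ke:\|e\|_2\le1\}$ such that
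$$
\beta^k+E_k\subseteq\mathcal L(4\Delta_k),\qquad \mathcal L(\Delta_k)\subseteq\beta^k+\rho E_k,\qquad \rho=2n^2.\tag{4.1}
$$
It linearizes $F$ and samples the remainder, as in variance reduction [13, 22]. Exceptional terms are kept exactly, as in [7, 20]. Below, $m$ is a sufficiently large fixed polynomial in $(n,L)$, and $K_1=C_1m\rho nL$ for a large constant $C_1$.

**Algorithm 1.** Set $\beta^0=0$, $M_0=(\lambda/\sqrt n)\,\mathrm{Id}$ and $\Delta_k=8^{-k}|I|(1+2\lambda R)$. For $k=0,1,\dots$, while $4\Delta_k>|I|\delta$:

1. In one pass, compute $r_i=r_i(\beta^k)$, the subgradient $g=\sum_{i\in I}\varphi'(r_i)z_i$, and numbers $w_i\in[\rho s_i,2\rho s_i]$, where $s_i=\|M_k^Tz_i\|_2$.
2. In the same pass, put $i$ in $X$ if $\bar D_i:=\max_\pm B_\varphi(r_i\pm w_i,r_i)>\Delta_k/K_1$. Put every other $i\in I$ in $Y$ independently with probability $1/m$.
3. With $D_i(\beta)=B_\varphi(r_i(\beta),r_i)$, form the convex model
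$$
\hat F(\beta)=F(\beta^k)+g^T(\beta-\beta^k)+\sum_{i\in X}D_i(\beta)+m\sum_{i\in Y}D_i(\beta).
$$
4. Find a level $\ell$ with $2\Delta_{k+1}\le\ell-\min_{\mathcal B}\hat F\le3\Delta_{k+1}$. For $\mathcal C=\{\beta\in\mathcal B:\hat F(\beta)\le\ell\}$, find $\beta^{k+1}$ and $E_{k+1}$ with $\beta^{k+1}+E_{k+1}\subseteq\mathcal C\subseteq\beta^{k+1}+\rho E_{k+1}$.

The following properties drive the analysis. The proofs for this section are in Appendix B.

**Proposition 4.1.** Consider an iteration at which (4.1) holds.

(a) With probability at least $1-e^{-3L}$ over $Y$, we have $|\hat F-F|\le\Delta_k/32$ on $\mathcal L(\Delta_k)$.

(b) If $|\hat F-F|\le\Delta_k/16$ on $\mathcal L(\Delta_k)$, then (4.1) holds for $k+1$.

(c) There is an event of probability at least $1-\pi/2$, depending only on $I$, on which $|X|\le\mathrm{poly}(n,L,e^{\lambda\kappa},1/\pi)$ at every such iteration.

**Theorem 4.2.** For every pool, under Assumption 2.1, the following hold with probability at least $1-\pi$.

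(a) Every iterate of Algorithm 1 satisfies
$$
\frac{F(\beta^k)-F^*}{|I|}\le4(1+2\lambda R)\,8^{-k}.
$$

(b) The algorithm returns a $\delta$-optimal point after
$$
O\big((\mathrm{nnz}(Z)+|I|)\,L^2\big)+\mathrm{poly}(n,L,e^{\lambda\kappa},1/\pi)
$$
operations.

(c) If each training point is sent to one of two machines by a fair coin, the algorithm can be run in $O(\log((1+\lambda R)/\delta))$ rounds with messages of $\mathrm{poly}(n,L,e^{\lambda\kappa},1/\pi)$ numbers.

A search over $\lambda$ makes $\lambda$ depend on $I$, so Theorem 4.2 does not apply to it directly. A slightly random radius removes this difficulty.

**Corollary 4.3.** Fix $\epsilon_0,\kappa>0$ and draw $\epsilon$ uniformly from $[\epsilon_0,\epsilon_0+N^{-1/2}]$, independently of $I$. Define $L$ with $\lambda^U=0.2785/\epsilon_0$ in place of $\lambda$. With probability at least $1-\pi$, problem (1.1) can be solved to accuracy $\delta$ in $O(L^2)$ passes and $O((\mathrm{nnz}(Z)+|I|)L^3)+\mathrm{poly}(n,L,1/\pi)$ operations.

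**Remark 4.4.** Theorem 4.2 also holds for quantile regression over $\mathcal B$, and in particular for $\ell_1$ regression. There $r_i=z_i^T\beta-b_i$ and $\varphi(r)=\max\{\varsigma r,(\varsigma-1)r\}$. One replaces $\lambda\kappa$ by $\max_i|b_i|$ in $L$, and $e^{\lambda\kappa}$ by $1/\min\{\varsigma,1-\varsigma\}$. The proof is the same, with $A=2$ and only Case 1 in the proof of Proposition 4.1(c).

## 5 Shuffling Is Not Enough

Now fix the training set and send each point to one of two machines by a fair coin. In each round both machines send a message. Local computation and shared randomness are unrestricted.

**Theorem 5.1.** Take the $\ell_1$ transport norm. Fix $\lambda,\kappa,\eta>0$ and an integer $g\ge1$. There is a constant $C$ such that the following holds for all large $n$. Suppose that a protocol with messages of $n^g$ bits returns an $n^{-C}$-optimal point of the $\beta$-subproblem with probability at least $2/3$, for every training set of at most $n^C$ points with $\|z_i\|_1\le\kappa+1$. Then it uses at least $n^{1/2-\eta}$ rounds.

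The proof is in Appendix C. For the same parameters, Theorem 4.2(c) needs $O(\log n)$ rounds, so Assumption 2.1 cannot be dropped there.

## 6 Conclusion and Future Work

On sampled data, DRLR admits a condition-free linear rate at input-sparsity cost. The polynomial in Theorem 3.1 has large degree, so our result concerns complexity for large $N$, and we do not claim that Algorithm 1 is practical. Three questions remain. Can the degree be made small? Does the result hold for a prescribed sample size and a prescribed radius? Does isolation also accelerate simpler methods, such as the ADMM of [15]?

## Appendix

Section A proves Theorem 3.1, Section B proves the results of Section 4, and Section C proves Theorem 5.1.

### A: Proof of Theorem 3.1

Replacing $r_i$ by $r_i/W$, $U$ by $U/W$ and $\varphi$ by $\varphi(W\cdot)/W$, we may take $W=1$. Write $\phi_i=\varphi\circ r_i$, so that $|r_i|/K\le\phi_i\le|r_i|$. Let $\xi$ be the indicator vector of $I$. We write $F_\xi=\langle\xi,\phi\rangle$ and $\mathcal L_\xi$ to show the dependence on it.

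Put $v_i=2N(\sqrt n\lambda z_i,-b_i)$ and $x(\beta)=(\beta/(\sqrt n\lambda),1)/(2N)$. Then $r_i(\beta)=v_i^Tx(\beta)$, and $\|x(\beta)\|_2\le1/N$ on $\mathcal B$. For $X\subseteq[N]$ let
$$
G_X=\mathrm{Id}+\sum_{i\in X}v_iv_i^T,\qquad \mathcal D(X)=\log\det G_X.
$$
Choose a net $\mathcal N\subset\mathcal B$ of at most $(1+2N^2U)^n$ points such that every $\beta\in\mathcal B$ has a $c\in\mathcal N$ with $\max_i|r_i(\beta)-r_i(c)|\le N^{-2}$. Take $\Lambda=O(n\log(Nn(2+U)))$ at least as large as $\log N$, $\log|\mathcal N|$ and $\mathcal D([N])+1$. Define
$$
\gamma=\frac{10^{-5}}K,\quad \eta=\Big(\frac{\gamma}{20K\Lambda^3}\Big)^2,\quad H=\frac{8K\Lambda^2}\eta,\quad \omega=\frac\eta{4\Lambda},
$$
$$
\nu=\frac\omega{10K},\quad \nu'=\frac\nu{16\Lambda},\quad \theta=\frac{200H\Lambda}{\nu'^2},\quad q=(100K^2\theta\Lambda)^2.
$$
We bound the count in (3.1) by $q\Lambda$, so we may assume $N>q\Lambda$. In particular $e^{-\Lambda}\le1/N\le\gamma$.

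For $\tau\in[0,1]^N$ let $u(\tau)=\mathbb E\,\mathcal D(X)$, where $X$ contains each $i$ independently with probability $\tau_i$. The function $u$ is multilinear, with $0\le u\le\Lambda-1$, $0\le\partial_iu\le\Lambda$ and $|\partial_i\partial_ju|\le\Lambda$. Define
$$
S(\tau,\beta)=u(\tau)-\|\tau\|_1-q\|\tau\|_2^2-\langle\tau,\phi(\beta)\rangle,\qquad \Psi(\beta)=\max_\tau S(\tau,\beta)\ge0.
$$
Whenever $S(\tau,\beta)\ge-1$, we have
$$
\|\tau\|_1+q\|\tau\|_2^2\le\Lambda.\tag{A.1}
$$

**Lemma A.1.** Suppose that a single $\tau$ satisfies $S(\tau,\cdot)\ge\Psi-\eta$ at $\beta$, at $\beta'$ and at their midpoint. Then the set $Q$ counted in (3.1) has fewer than $q\Lambda$ elements.

*Proof.* Let $\beta_1,\beta_2$ be two of the three points. Put $y_i=\sqrt\eta\,\tau_i\,\mathrm{sign}(\phi_i(\beta_2)-\phi_i(\beta_1))$. By (A.1), $\tau\pm y\in[0,1]^N$, and
$$
\begin{aligned}
2\eta&\ge S(\tau+y,\beta_1)+S(\tau-y,\beta_2)-S(\tau,\beta_1)-S(\tau,\beta_2)\\
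&\ge\sqrt\eta\sum_i\tau_i|\phi_i(\beta_2)-\phi_i(\beta_1)|-\eta\Lambda^3-2\eta\Lambda.
\end{aligned}
$$
So the sum is at most $5\Lambda^3\sqrt\eta$.

Let $d_i=|r_i(\beta)-r_i(\beta')|$. On at least one half of the segment $[\beta,\beta']$ the residual $r_i$ keeps its sign, and over that half $\phi_i$ changes by at least $d_i/(2K)$. Hence
$$
\sum_i\tau_id_i\le20K\Lambda^3\sqrt\eta=\gamma.
$$

Draw $X$ according to $\tau$. With probability at least $1/2$ we have $\sum_{i\in X}d_i\le2\gamma$. In that case $X\cap Q=\emptyset$, and $x=x(\beta)-x(\beta')$ satisfies $x^TG_Xx\le8\gamma^2$. By Cauchy–Schwarz, every $i\in Q$ then has
$$
\mathcal D(X\cup\{i\})-\mathcal D(X)=\log(1+v_i^TG_X^{-1}v_i)\ge\log\frac{d_i^2}{8\gamma^2}>20.
$$

Suppose that $|Q|\ge q\Lambda$. Add each $i\in Q$ to $X$ independently with probability $1/|Q|$, and let $\tau'$ be the new inclusion probabilities. Some index is added with probability above $0.6$, so $u(\tau')\ge u(\tau)+6$. The three penalties in $S(\cdot,\beta)$ grow by at most $1$, $q(2\Lambda+1)/|Q|\le3$ and $1$. Thus $S(\tau',\beta)\ge S(\tau,\beta)+1>\Psi(\beta)$, a contradiction. ∎

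**Lemma A.2.** There are vectors $\tau_c$, $c\in\mathcal N$, satisfying (A.1) such that for all $\beta\in\mathcal B$,
$$
\max_cS(\tau_c,\beta)\ge\Psi(\beta)-\eta/4,\tag{A.2}
$$
$$
\phi_i(\beta)\le H\big(1+\langle\tau_c,\phi(\beta)\rangle\big)\quad\text{whenever }\tau_{c,i}>0.\tag{A.3}
$$

*Proof.* Start from a maximizer $\tau$ of $S(\cdot,c)$ and let $G=\mathrm{Id}+\sum_i\tau_iv_iv_i^T$. While some $i$ in the support has $v_i^TG^{-1}v_i>H/K$, set $\tau_i=0$ and update $G$. Each removal lowers $\log\det G\in[0,\Lambda]$ by at least $\tau_iH/K$. The total mass removed is therefore at most $\eta/(8\Lambda)$, and $S(\cdot,c)$ falls by at most $\eta/8$. Call the result $\tau_c$. Passing from a net point to a nearby $\beta$ costs a further $2\Lambda/N^2$, which gives (A.2).

Let $s$ be the largest $|r_i(\beta)|$ on the support of $\tau_c$. By Cauchy–Schwarz,
$$
s^2\le\frac HK\,x(\beta)^TGx(\beta)\le\frac HK\big(1+sK\langle\tau_c,\phi(\beta)\rangle\big).
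$$
This gives (A.3) if $s\ge1$, and (A.3) is trivial otherwise. ∎

Draw independent exponential offsets $o_c$ with mean $\omega$, and set
$$
S_c=S(\tau_c,\cdot)+o_c,\qquad \Theta=\max_cS_c.
$$
Call the offsets *good* if all are at most $\eta/2$. This fails with probability at most $e^{-\Lambda}$. Say that $c$ *controls* $\xi$ if $S_c\ge\Theta-\nu$ on all of $\mathcal L_\xi(K)$. Let $J(\xi)$ be the number of such $c$.

If the offsets are good and $c$ controls $\xi$, then (A.2) gives $S(\tau_c,\cdot)\ge\Psi-\eta$ on the convex set $\mathcal L_\xi(K)$, and Lemma A.1 gives (3.1). It remains to show that this happens with probability at least $1-1/K$.

**Lemma A.3.** For fixed $\xi$, we have $\mathbb E_o\,(J(\xi)-1)_+\le1/(9K)$.

*Proof.* Let $\beta^*$ minimize $F_\xi$, and let $J'$ count the $c$ with $S_c(\beta^*)\ge\Theta(\beta^*)-\nu$. Then $J'\ge\max\{J,1\}$. For every real $a$ we have $\Pr(o_c\ge a-\nu)\le e^{\nu/\omega}\Pr(o_c\ge a)$. Conditioning on the other offsets, the probability that $c$ is counted is at most $e^{\nu/\omega}$ times the probability that $c$ attains $\Theta(\beta^*)$. The maximizer is almost surely unique, so $\mathbb EJ'-1\le e^{\nu/\omega}-1\le1/(9K)$. ∎

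**Lemma A.4.** For fixed good offsets, we have $\mathbb E_\xi J(\xi)\ge1-1/(20K)$.

*Proof.* For each $c$, form $\xi^c=\xi+a^c$ by switching each zero coordinate of $\xi$ to one, independently, with probability $\theta\tau_{c,i}/(1-p)$. This probability is at most $1$ by (A.1). For a given $c$, the coordinates $a_i^c$ are independent Bernoulli variables with means $\theta\tau_{c,i}$. Put $A_c(\beta)=\langle\tau_c,\phi(\beta)\rangle$.

*Step 1: concentration.* For fixed $c$ and $\beta$, Bernstein's inequality and (A.3) give
$$
\Pr\Big(|\langle a^c,\phi(\beta)\rangle-\theta A_c(\beta)|>\tfrac14\nu'\theta(1+A_c(\beta))\Big)\le2e^{-\nu'^2\theta/(64H)}\le2e^{-3\Lambda}.
$$
Take a union bound over $c,\beta\in\mathcal N$. Moving from a net point to a nearby point changes the deviation and $A_c$ by at most $1$ each. So with probability at least $1-2e^{-\Lambda}$,
$$
|\langle a^c,\phi(\beta)\rangle-\theta A_c(\beta)|\le\nu'\theta(1+A_c(\beta))\quad\text{for all }c\in\mathcal N,\ \beta\in\mathcal B.\tag{A.4}
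$$

*Step 2: under (A.4), some $c$ controls $\xi^c$.* Let $(c,\beta^\circ)$ minimize $F_\xi(\beta)-\theta S_c(\beta)$ over $\mathcal N\times\mathcal B$. Put $\Gamma=\Theta-S_c\ge0$. Then $\Gamma(\beta^\circ)=0$. Since $S_c+A_c$ is constant, every $\beta$ satisfies
$$
F_\xi(\beta)-F_\xi(\beta^\circ)\ge\theta\big(\Theta(\beta)-S_c(\beta^\circ)\big)=\theta\Gamma(\beta)-\theta\big(A_c(\beta)-A_c(\beta^\circ)\big).
$$
Moreover $S_c\le\Lambda-1+\eta/2-A_c$ and $\Theta\ge-\eta/4$, so $A_c\le\Lambda+\Gamma$. For $\beta\in\mathcal L_{\xi^c}(K)$, these facts and (A.4) give
$$
K\ge F_{\xi^c}(\beta)-F_{\xi^c}(\beta^\circ)\ge\theta\Gamma(\beta)-\nu'\theta\big(2+2\Lambda+\Gamma(\beta)\big).
$$
Hence $\Gamma(\beta)\le2K/\theta+8\nu'\Lambda\le\nu$, as required.

*Step 3: change of measure.* The likelihood ratio of $\xi^c$ with respect to $\xi$ is
$$
\ell_c(y)=\prod_i\Big(1+\theta\tau_{c,i}\frac{y_i-p}{p(1-p)}\Big).
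$$
By (A.1), the sum $\sum_i\tau_{c,i}(\xi^c_i-p)$ has mean at most $\theta\Lambda/q$. By Hoeffding's inequality, it exceeds its mean by $\Lambda/\sqrt q$ with probability at most $e^{-2\Lambda}$. So with probability at least $1-e^{-\Lambda}$, every $c$ has
$$
\log\ell_c(\xi^c)\le 2K\theta\Lambda/\sqrt q=1/(50K).
$$
Combining the three steps,
$$
1-3e^{-\Lambda}\le\sum_c\Pr\big(c\text{ controls }\xi^c,\ \ell_c(\xi^c)\le e^{1/(50K)}\big)\le e^{1/(50K)}\sum_c\Pr(c\text{ controls }\xi).
$$
The last sum is $\mathbb E_\xi J(\xi)$. ∎

Finally, $\mathbf 1[J\ge1]=J-(J-1)_+$. Therefore
$$
\Pr(\text{the offsets are good and }J\ge1)\ge(1-e^{-\Lambda})\Big(1-\frac1{20K}\Big)-\frac1{9K}\ge1-\frac1K.
$$
This proves Theorem 3.1. ∎

### B: Convergence Analysis and Implementation

**Proof of Proposition 4.1.** Write $\Delta=\Delta_k$ and $\chi=\Delta/K_1\ge\delta/(4K_1)$. For $e\in E_k$, (4.1) gives $-g^Te\le F(\beta^k-e)-F(\beta^k)\le4\Delta$. Since $\sum_{i\in I}D_i(\beta)=F(\beta)-F(\beta^k)-g^T(\beta-\beta^k)$, we obtain
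$$
\sum_{i\in I}D_i\le5\rho\Delta\ \text{ on }\mathcal L(\Delta),\qquad \sum_{i\in I}D_i\le8\Delta\ \text{ on }\beta^k+E_k.\tag{B.1}
$$

(a) Fix $\beta\in\mathcal L(\Delta)$. For $i\in I\setminus X$, convexity and (4.1) give $0\le D_i(\beta)\le\bar D_i\le\chi$. So $\hat F(\beta)-F(\beta)$ is a sum of independent centred terms bounded by $m\chi$, with total variance at most $5m\rho\chi\Delta$. By Bernstein's inequality it exceeds $\Delta/64$ in absolute value with probability at most $2e^{-\Omega(C_1nL)}$. The function $\hat F-F$ is $2m|I|R$-Lipschitz in $\|\cdot\|_*$. A union bound over a net of $\mathcal L(\Delta)$ with $e^{O(nL)}$ points proves (a) for large $C_1$.

(b) Let $d=\Delta/8$ and let $\beta^*$ minimize $F$. Then $\hat F(\beta^*)\le F^*+d/2$, so $\ell\le F^*+7d/2$. Suppose that some $\beta\in\mathcal C$ lies outside $\mathcal L(4d)$. The segment $[\beta^*,\beta]$ then contains a point whose gap lies in $(4d,8d]$. By convexity $\hat F\le F^*+7d/2$ at that point, so its gap is at most $4d$, a contradiction. Hence $\mathcal C\subseteq\mathcal L(4d)$.

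It follows that $\min_{\mathcal B}\hat F\ge F^*-d/2$ and $\ell\ge F^*+3d/2$. Thus $\mathcal L(d)\subseteq\mathcal C$, and (4.1) holds for $k+1$.

(c) Let $e_1,\dots,e_n$ be the columns of $M_k$, and put $A=2+\lambda\kappa+\log(4K_1/\delta)$. Let $i\in X$. Since $\bar D_i\le2w_i$, we have $\chi/2<w_i\le2\rho\lambda R$. For some $j$,
$$
w_i\ge|z_i^Te_j|\ge s_i/\sqrt n\ge w_i/(2\rho\sqrt n).\tag{B.2}
$$

*Case 1: $|r_i|\le Aw_i$.* Let $W$ be the power of two in $[Aw_i,2Aw_i)$. It belongs to a fixed set of $O(L)$ values. Apply Theorem 3.1 to each of these values with a common $K=\mathrm{poly}(n,L,e^{\lambda\kappa},1/\pi)$, chosen so that $K\ge\max\{4K_1,4A\rho\sqrt n\}$ and the total failure probability is at most $\pi/2$. Both $\beta^k$ and $\beta^k+e_j$ lie in $\mathcal L(4\Delta)\subseteq\mathcal L(KW)$. By (B.2), $i$ is counted in (3.1) for this pair. Summing over $j$ and $W$ bounds the number of such $i$.

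*Case 2: $|r_i|>Aw_i$ and $w_i\ge1$.* The interval $[r_i-w_i,r_i+w_i]$ avoids the kink. On it, $|\lambda\kappa+r|\ge w_i+\log(4K_1/\delta)$. Since $h''(u)\le e^{-|u|}$, we get $\bar D_i\le\frac12w_i^2e^{-w_i}\chi<\chi$. So this case does not occur.

*Case 3: $|r_i|>Aw_i$ and $w_i<1$.* The interval again avoids the kink. Because $|(\log h'')'|\le1$, the function $\varphi''$ stays within a factor $\mathrm e$ of $\varphi''(r_i)$ on it. Then (B.2) gives $D_i(\beta^k+e_j)\ge\bar D_i/(30\rho^2n)$. By (B.1) there are at most $240n^2\rho^2K_1$ such indices. ∎

**Proof of Theorem 4.2.** Initially $\mathcal L(\Delta_0)=\mathcal B$ and $E_0\subseteq\mathcal B\subseteq nE_0$, so (4.1) holds.

We compute the $w_i$ by random projection, as in [23]. Multiply $M_k$ by a Gaussian matrix with $O(L)$ columns, and multiply $Z$ by the result. By the Johnson–Lindenstrauss lemma, the rescaled row norms are valid values of $w_i$, except with probability $e^{-3L}$. By the Chernoff bound, $|Y|\le2|I|/m+O(L)$, except with the same probability. There are $O(L)$ iterations, and these failures together with those in Proposition 4.1(a) have total probability at most $\pi/2$. Induction on (4.1) proves (a).

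For step 4 we use two guarantees of the ellipsoid method [10]. First, a convex function can be minimized to a given accuracy with a number of oracle calls polynomial in $n$ and in the logarithm of the relative accuracy. Second, a convex body with a separation oracle can be sandwiched between concentric ellipsoids of ratio $(n+1)\sqrt n\le\rho$, in time polynomial in $n$ and in the logarithm of its aspect ratio [10, Section 4.6].

Our $\mathcal C$ contains a translate of $8^{-k-1}\mathcal B$, so step 4 costs $\mathrm{poly}(n,L)(1+|X|+|Y|)$ operations. Choose $m$ larger than this polynomial. An iteration then costs $O((\mathrm{nnz}(Z)+|I|)L)+\mathrm{poly}(n,L)(1+|X|)$, and Proposition 4.1(c) proves (b).

For (c), draw the coins of step 2 for all iterations in advance. A point is ever selected with probability $O(L/m)\le1/2$. The coins can therefore be coupled with the split so that every selected point lies on the first machine, which generates them from their conditional law. In each iteration this machine sends $(\beta^k,M_k)$. The other replies with its shares of $F(\beta^k)$, $g$ and $X$. The slack between parts (a) and (b) of Proposition 4.1 allows $g$ to be rounded to $O(L)$ bits per entry. ∎

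**Proof of Corollary 4.3.** Let $\mathcal X=\{(\lambda,\beta):\|\beta\|_*\le\lambda\le\lambda^U\}$, and regard $r_i$ and $\phi_i$ as functions on $\mathcal X$. The objective of (1.1), multiplied by $|I|$, is
$$
G_{\xi,\epsilon}=\|\xi\|_1\big(\epsilon\lambda+h(\lambda\kappa)\big)+\langle\xi,\phi\rangle.
$$

*Isolation.* We claim that, with probability at least $1-1/K$, a bound of the form (3.1) holds for all pairs $(\lambda,\beta),(\lambda,\beta')$ that share their first coordinate and are within $KW$ of $\min G_{\xi,\epsilon}$. By enlarging $C$, we may assume that $N$ exceeds any fixed polynomial in $K\Lambda$. Divide all losses by $W$ and repeat Section A over $\mathcal X$, with three changes.

1. Let $d_c=B_h(\lambda\kappa,\lambda_c\kappa)/W\ge0$, where $\lambda_c$ is the first coordinate of $c$. Choose the net so that each $\phi_i$ and $d_c$ changes by at most $N^{-2}$ near its net point. Replace $\tau_c$ by $0$ if $\|\tau_c\|_1<1/H$, which costs at most $\eta/80$ in score.

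2. Use $\phi_i+d_c$ in place of $\phi_i$ in $S_c$, in $A_c$ and in (A.2)–(A.4). These inequalities remain valid. Since $d_c\ge0$, a controlling $c$ still satisfies the hypothesis of Lemma A.1, and that lemma applies unchanged for fixed $\lambda$.

3. Along with $\xi^c$, define a radius $\epsilon^c$ by
$$
\|\xi^c\|_1\epsilon^c=\|\xi\|_1\epsilon-\|a^c\|_1\kappa h'(\lambda_c\kappa).
$$
The rescaled objectives for $(\xi^c,\epsilon^c)$ and $(\xi,\epsilon)$ then differ by $\sum_ia_i^c(\phi_i+d_c)$ plus a constant. So Step 2 of Lemma A.4 applies to these pairs.

It remains to check the change of measure. Except with probability $1/(25K)$, we have $\|\xi\|_1\ge pN/2$, all $\|a^c\|_1\le2\theta\Lambda$, and $\epsilon$ is at least $N^{-1/2}/(100K)$ from the ends of its interval. Then $|\epsilon^c-\epsilon|=O(\theta\Lambda/N)$, so $\epsilon^c$ stays in the interval. Given such $(\xi,a^c)$, the density of $\epsilon^c$ is $\|\xi^c\|_1/\|\xi\|_1\le1+1/(100K)$ times that of $\epsilon$. Step 3 thus loses at most a further $1/(20K)$, and the claim follows.

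*Search.* Let $V(\lambda)=\min_\beta G_{\xi,\epsilon}(\lambda,\beta)$. This function is convex and $|I|(\epsilon+\kappa+R)$-Lipschitz. Keep an interval containing a minimizer, initially $[0,\lambda^U]$. Run Algorithm 1 in lockstep at its three quartile points, with $\Delta_0=|I|(1+2\lambda^UR)$. Before iteration $k$, evaluate $G_{\xi,\epsilon}$ at the three iterates. This estimates $V$ to within $4\Delta_k$.

If two estimates differ by more than $8\Delta_k$, convexity lets us discard at least a quarter of the interval, and we restart from $k=0$. Otherwise the true values differ by at most $12\Delta_k$. By convexity each is within $24\Delta_k$ of $\min V$, so all points used in Case 1 above are within $28\Delta_k$ of the joint minimum. The claim then bounds $|X|$, with $K$ enlarged by a constant factor.

We stop when the three estimates agree in this sense and $28\Delta_k\le|I|\delta$. A restart requires true values that differ by more than $4\Delta_k=\Omega(|I|\delta)$. By the Lipschitz bound there are $O(L)$ restarts, which gives the stated cost. ∎

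### C: Proof of Theorem 5.1

We encode a pointer-chasing problem first as linear inequalities and then as DRLR data. Notation in this section is local to it.

Fix $k$ with $k/(2k+2)>1/2-\eta$. Take a prime $q=\Theta(n^{1/(2k+2)})$ with $2q^{2k+2}+2\le n$, and let $M=16n^{4(g+3)}$. Choose a constant integer $c\ge2$ such that $q^{c+1}\ge M^k$ for large $n$. Put $b=\lfloor q/(2c^k)\rfloor$ and $T=b^k$. Then $T=\Theta(n^{k/(2k+2)})$ and $T\le\sqrt n$.

A *link* is a pair $e=(t,s)$, with a time $t\in\{0,\dots,b-1\}^k$ and a state $s\in[M]^k$. It carries an independent uniform value $f(e)\in[M]$. Times are ordered lexicographically. If $t$ is not last, let $t^+$ be the next time and let $j$ be the first position at which the two differ. The *successor* of $e$ is
$$
e^+=\big(t^+,(s_1,\dots,s_{j-1},f(e),1,\dots,1)\big).
$$
Following successors from $e_0=(0,(1,\dots,1))$ gives the $T$ *true* links $(t,s^t)$. All other links are *false*. Note that $s^t_{\le j}$ depends only on $t_{\le j}$. The *answer* is the parity of the value of the last true link.

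The next lemma adapts the argument of [19] to the random allocation model of [6].

**Lemma C.1.** Give each link's value to one of two machines by a public fair coin. A protocol with at most $T/4$ rounds and $B\le n^{g+2}$ bits in total, whose output is determined by its transcript, finds the answer with probability at most $1/2+o(1)$.

*Proof.* Fix the allocation and the protocol's coins. Cut the true path into maximal runs $R_1,R_2,\dots$ of links with the same owner. A run includes its values, so it determines the next link. Let $Z_r=(R_1,\dots,R_r)$ and let $\Pi_r$ be the transcript of the first $r$ rounds. Define
$$
\varepsilon_r=\mathbb E\,d_{TV}\big(\mathrm{law}(R_{r+1}\mid\Pi_r,Z_r),\ \mathrm{law}(R_{r+1}\mid Z_r)\big),
$$
so that $\varepsilon_0=0$.

Condition on $Z_r$ and suppose that machine 1 owns $R_{r+1}$. Let $Y$ consist of $\Pi_r$ and the next message of machine 2. Given $(\Pi_r,Z_r)$, the two inputs are independent. Thus that message does not change the law of $R_{r+1}$, and the input of machine 2 has the same law given $(\Pi_{r+1},Z_{r+1})$ as given $(Y,Z_r)$.

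For a link $e$, let $\psi(Y,e)$ be the distance between the laws of the run starting at $e$ with and without conditioning on $Y$. Set $\psi=0$ if the path has ended. Then $\varepsilon_{r+1}=\mathbb E\,\psi(Y,e)$, where $e$ is the link after $R_{r+1}$. Replacing $R_{r+1}$ by a run with fresh uniform values changes this expectation by at most $\varepsilon_r$.

Let $\Gamma$ be the walk from the first link of $R_{r+1}$ that uses fresh values during its first run and the values of $f$ afterwards. After the replacement, the expectation is at most the distance between the law of $(Y,\Gamma)$ and the product of its marginals.

To bound that distance, generate $\sqrt M$ such walks in turn from the same $f$. Modify them to use a fresh value at every link visited by an earlier walk. The modified walks are independent uniform walks, so their mutual informations with $Y$ sum to at most $B$ bits. Each differs from its unmodified version with probability at most $T\sqrt M/M$. By Pinsker's inequality,
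$$
\varepsilon_{r+1}\le\varepsilon_r+\sqrt B\,M^{-1/4}+TM^{-1/2}.
$$
Hence $\sum_{r<T}\varepsilon_r=o(1)$.

Suppose that the protocol has ended by round $r$. If $R_{r+1}$ were drawn from its law given $Z_r$ alone, then on the event that it is the last run, the output would be right with probability exactly $1/2$. So that event contributes at most $\varepsilon_r$ to the advantage. Over the random allocation the number of runs is $1+\mathrm{Bin}(T-1,1/2)$, which exceeds $T/4$ with probability $1-o(1)$. ∎

**Lemma C.2.** There are $N_0=TM^k+1$ inequalities $a_i^Tx\le b_i$ in $n-1$ variables, with integer coefficients of absolute value at most $2$, that have the following properties.

(a) One inequality is fixed. Each of the others corresponds to a link and depends only on that link and its value.

(b) Some $x^*\in[-1,1]^{n-1}$ satisfies all of them.

(c) Let $V(x)$ be the total violation of the fixed inequality and those of the true links. If $V(x)<1/2$, then the sign of a fixed coordinate of $x$ gives the answer.

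*Proof.* To each word $v$ over $[M]$ of length at most $k$, assign a polynomial $Q_v$ over $\mathbb F_q$ of degree at most $c$, with distinct polynomials for distinct words of equal length. An *address* is a non-empty sequence of at most $k+1$ elements of $\mathbb F_q^2$. We use one variable $x[A]$ per address, one further variable $\zeta$, and unused variables as padding.

For $e=(t,s)$ and $1\le j\le k+1$, define
$$
A_j(e,i)=\Big(\big(t_1,Q_{s_{<1}}(t_1)\big),\dots,\big(t_{j-1},Q_{s_{<j-1}}(t_{j-1})\big),\big(i,Q_{s_{<j}}(i)\big)\Big).
$$
For $j\le k$ write $A_j(e)=A_j(e,t_j)$. Define linear forms by
$$
U_k(e)=x[A_k(e)]-\sum_{i\in\mathbb F_q}x[A_{k+1}(e,i)],\qquad U_{j-1}(e)=U_j(e)+\sum_{t_j<i<b}x[A_j(e,i)],
$$
and let $U=U_0$. The inequalities are:

- $U(e_0)\le-1$;
- $U(e^+)\le U(e)$ for every link $e$ that has a successor;
- $(-1)^{f(e)}\zeta\ge-1-2U(e)$ for every link $e$ at the last time.

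Property (a) is clear. Summing along the true path gives $(-1)^{f(e)}\zeta\ge1-2V(x)$ for the last true link, which proves (c).

For (b), call $A_j(e)$ and $A_{k+1}(e,i)$ *occupied* when $e$ is true, $j\le k$ and $i\in\mathbb F_q$. Prefixes of occupied addresses are occupied, and an occupied address is determined by the first components of its entries. Let $x^*$ vanish on unoccupied addresses and equal $c^{1-j}$ on occupied addresses of length $j\le k$. On those of length $k+1$ at time $t$, let it equal
$$
\gamma_t=\frac1q\Big(1+c^{1-k}+\sum_{j=1}^kc^{1-j}(b-1-t_j)\Big)\le\frac{2b}q\le c^{-k}.
$$
Let $\zeta^*=(-1)^{f(e)}$ for the last true link $e$. We now evaluate all forms at $x^*$.

Every true link has $U=-1$, by the choice of $\gamma_t$.

Every false link has $U_j\ge0$ for all $j$. Indeed, $U_k=0$ if $A_k(e)$ is unoccupied. Otherwise $U_k\ge c^{1-k}-c\gamma_t\ge0$, because $Q_s$ and $Q_{s^t}$ agree in at most $c$ points.

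Next we show that
$$
s_{\le j}\ne s^t_{\le j}\quad\Longrightarrow\quad U_j(e)\le x^*[A_j(e)].\tag{C.1}
$$
This is clear for $j=k$. For $j<k$, downward induction gives $U_j(e)\le\sum_{t_{j+1}\le i<b}x^*[A_{j+1}(e,i)]$. The sum vanishes if $A_j(e)$ is unoccupied. Otherwise it has at most $c$ non-zero terms, each equal to $c^{-j}$. This proves (C.1).

The only inequalities left to check are those with $e$ and $e^+$ both false. Let $j$ be the position incremented from $t$ to $t^+$. The state of $e^+$ and the true state at $t^+$ both end in ones after position $j$, so they differ within the first $j$ positions. By (C.1),
$$
U(e)-U(e^+)=U_j(e)+x^*[A_j(e^+)]-U_j(e^+)\ge0.\qquad∎
$$

**Proof of Theorem 5.1.** Let $\bar a$ be the average of the vectors $a_i$ in Lemma C.2. Append $N_0$ copies of $-\bar a^Tx\le2n$, which $x^*$ satisfies. There are now $N=2N_0$ inequalities, and their normals sum to zero. Put $\sigma=1/(Nn^3)$ and use the training points
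$$
z_i=(\kappa-\sigma b_i,\ \sigma a_i).
$$
They satisfy $\|z_i\|_1\le\kappa+1$, and their mean is $(\bar\kappa,0)$ with $\bar\kappa=\kappa+o(1)$. Let
$$
G(\beta)=\sum_i\Big(h(z_i^T\beta)+\max\{z_i^T\beta-\lambda\kappa,0\}\Big).
$$

At $\beta=\lambda(1,x^*)$ every hinge vanishes and every margin is within $4n\sigma\lambda$ of $\lambda\kappa$. Since $h''\le1/4$,
$$
\min_{\mathcal B}G\le Nh(\bar\kappa\lambda)+2N(n\sigma\lambda)^2.
$$
For any feasible $\beta=(\beta_0,\lambda x)$,
$$
z_i^T\beta-\lambda\kappa=\sigma\lambda(a_i^Tx-b_i)-(\kappa-\sigma b_i)(\lambda-\beta_0).
$$
Apply convexity to the logistic terms and keep only the $T+1$ hinges counted in $V$. This gives
$$
G(\beta)\ge Nh(\bar\kappa\lambda)+\sigma\lambda V(x)+\big(N\bar\kappa|h'(\bar\kappa\lambda)|-2\kappa(T+1)\big)(\lambda-\beta_0).
$$
The last term is non-negative for large $n$. So every $\sigma^2$-optimal point has
$$
V(x)\le N\sigma/\lambda+2Nn^2\sigma\lambda=O(1/n),
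$$
and it reveals the answer by Lemma C.2(c). Both $N$ and $\sigma^{-2}$ are polynomial in $n$.

Now suppose that a protocol as in the theorem uses fewer than $n^{1/2-\eta}$ rounds. In the pointer problem, the machines first exchange the sums of their vectors $a_i$, using one round and $O(n\log n)$ bits. Each then builds the training points of its own links, and the remaining points are allocated by public coins. This is a random split of the training set above. They run the protocol and announce the answer in one more round.

For large $n$ this uses at most $T/4$ rounds and $n^{g+2}$ bits, and it succeeds with probability at least $2/3$. That contradicts Lemma C.1. ∎
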